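# One-Way Sensing Matrices: Conditional Limits of Efficient Recovery under the Weak Null Space Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak null space property of Raj, O'Dowd, Huber and Mhaskar ensures that sparse vectors nearly minimize a subadditive regularizer. We ask when it also ensures that a fixed sensing matrix has an efficient decoder. We consider regularizers that apply one nondecreasing subadditive function to every coordinate, and first give a condition on the constants of the property under which basis pursuit already succeeds.

For every $\eta>0$ we then construct, in deterministic polynomial time, matrices with $m$ rows whose decoding at a sparsity $K\le m^\eta$ inverts a prescribed injective polynomial-time function. These matrices provably have the property, for all such regularizers at once, whenever its constants miss our condition by a factor $m^\eta$.

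For the regularizer $\sum_i|c_i|^p$, $0<p<1$, with zero slack and null space constant $m^{-a}$, this identifies the critical exponent. If $a>1-p$, basis pursuit succeeds for large $m$. If $0<a<1-p$, all explicit families of such matrices have polynomial-time decoders if and only if $\mathsf P=\mathsf{UP}$. Finally, if injective one-way functions exist, there are such a family and a samplable distribution of sparse signals on which no polynomial-time decoder has asymptotically smaller mean squared error than the zero estimate.

## I. Introduction

Many tasks in imaging and signal processing require estimating a vector $\mathbf c\in\mathbb R^n$ from $m\ll n$ linear measurements. Without noise, the model is
$$\mathbf y=A\mathbf c,\qquad A\in\mathbb R^{m\times n}.$$
Compressive sensing assumes that $\mathbf c$ is sparse. Under the $\ell_1$ null space property, it can then be recovered by $\ell_1$ minimization, or basis pursuit [2], which is a linear program. Nonconvex regularizers have null space properties of their own, and these can hold for more matrices [3], [4].

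Raj, O'Dowd, Huber and Mhaskar [1] developed a theory of this kind to explain the success of Compound Gaussian (CG) priors. They introduced a weak null space property for subadditive regularizers and showed that Compound Laplacian (CL) priors induce such regularizers. They also generalized iteratively reweighted least squares [5] to an algorithm called G-IRLS. Their convergence theorem assumes, in addition, that a smoothed objective is convex.

It is natural to ask how much of this assumption a better algorithm could remove. In practice the sensing matrix is fixed and a decoder may be designed or trained for it, so a convincing lower bound must apply to such decoders too.

We attach to each regularizer an index $p\in[0,1]$, equal to $p$ for $\sum_i|c_i|^p$. The convexity assumption of [1] forces $p=1$, and in that case the null space property without slack already implies the success of basis pursuit. For $p<1$, we show that efficient recovery is guaranteed for null space constants below $m^{p-1}/2$. Unless $\mathsf P=\mathsf{UP}$, the exponent cannot be improved, even with a separate decoder for each explicit family of matrices. This complexity assumption is also necessary. We obtain a corresponding boundary for positive slack, and an average-case bound from injective one-way functions. All the lower bounds come from one unconditional construction, which turns an injective circuit into a sensing matrix.

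Minimizing sparsity or a concave penalty is known to be hard for general matrices [6]–[8], as is approximating the sparsest vector in a real subspace [9]. Kudria and Luo [10] recently proved hardness of bounded distance decoding under randomized reductions. Hardness for a fixed code goes back to Bruck and Naor [11]. For sparse regression with poorly conditioned designs, conditional lower bounds appear in [12]–[14]; these include a fixed design [12] and an average-case problem [13]. To our knowledge, none of these works gives hard matrices with the null space properties studied here.

Our construction borrows several ideas. Linear consistency equations between indicator vectors come from Arora, Babai, Stern and Sweedyk [15]; see [16] for recent reductions to the closest vector problem. The recursion is modeled on proof composition [17], and the gluing argument is related to tensor code testing [18] and list agreement testing [19]. We use the lossless expanders of Kalev and Ta-Shma [20], who build on [21], and the $\ell_1$ isometry property of expanders [22].

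Bold letters denote vectors in $\mathbb R^n$ or $\mathbb R^m$, and $[n]=\{1,\dots,n\}$. The vector $\mathbf v_S$ agrees with $\mathbf v$ on $S$ and vanishes on its complement $S^c$. A vector is $s$-sparse if it has at most $s$ nonzero entries.

Section II fixes definitions. Section III gives the two null space estimates that locate the threshold, and Section IV relates them to CG priors. Section V constructs the matrices, Section VI derives the lower bounds, and Section VII lists open questions. Two lemmas are proved in the Appendix.

## II. Background

### A. Regularizers

Let $G_{\mathbf y}=\{\mathbf c:A\mathbf c=\mathbf y\}$. We call $R(\mathbf c)=\sum_i\varphi(|c_i|)$ *admissible* if $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing, subadditive, zero at the origin, and not identically zero. Then $\varphi(t)>0$ for $t>0$, and
$$\varphi(a)\le\lceil a/t\rceil\varphi(t)\quad(a\ge0),\qquad \varphi(a)\ge\frac a{2t}\varphi(t)\quad(0\le a\le t).\tag{1}$$
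The second inequality follows from the first by exchanging $a$ and $t$.

Following [1], applied to the sets $G_{\mathbf y}$, we say that $(A,R)$ has the $(K,\gamma,\delta)$-*weak null space property* if
$$R(\mathbf v_S)\le\gamma R(\mathbf v_{S^c})+\delta\qquad\text{for all }\mathbf v\in\ker A,\ |S|\le K.\tag{2}$$
Here $\gamma>0$ is the null space constant and $\delta\ge0$ is the slack.

### B. Decoders and hardness assumptions

An *explicit family* is a sequence of pairs $(A,K)$, indexed by $\lambda\in\mathbb N$ and computable in deterministic time polynomial in $\lambda$. Each $A$ is rational, has full row rank, and has $m\ge\lambda$ rows. A *decoder* for the family receives $\lambda$, in unary, and $\mathbf y$. It is *exact* if it returns $\mathbf x$ from $A\mathbf x$ for every rational $K$-sparse $\mathbf x$. Properties of families and decoders are required only for all sufficiently large $\lambda$.

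The class $\mathsf{UP}$ consists of the languages with a polynomial-time verifier that accepts at most one witness per input. If $\mathsf P=\mathsf{UP}$, then integers can be factored in polynomial time.

Consider polynomial-time maps $f_\lambda$ on $\{0,1\}^\lambda$ whose output length depends only on $\lambda$. They are *one-way* if every randomized polynomial-time algorithm inverts $f_\lambda(w)$, for uniform $w$, with negligible probability. Negligible means eventually smaller than every inverse polynomial.

We use the Goldreich–Levin theorem [23] in the form of [24, Theorem 2.5.6]. Let $f_\lambda$ be one-way, let $w$ and $r\in\{0,1\}^{2\lambda}$ be independent and uniform, and let $\tau(w,r)$ consist of the bits
$$\sum_{j}w_jr_{i+j}\bmod2,\qquad 1\le i\le\lceil\log_2\lambda\rceil.\tag{3}$$
Given $(f_\lambda(w),r)$, every randomized polynomial-time algorithm has negligible advantage in distinguishing $\tau(w,r)$ from an independent uniform string.

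## III. Weak null space property and basis pursuit

Throughout this section $R$ is admissible.

**Definition III.1.** For positive integers $j$ and $m$, set
$$\Lambda(j)=\sup_{t>0}\frac{\varphi(jt)}{\varphi(t)},\qquad p=\inf_{j\ge2}\frac{\log\Lambda(j)}{\log j},\qquad \Delta_R(\gamma,m)=\sup_{t\ge0}\{\varphi(mt)-2\gamma m\varphi(t)\}.$$
We call $p$ the *index* of $R$.

This is the usual upper dilation index. The function $\Lambda$ is nondecreasing and submultiplicative, and $1\le\Lambda(j)\le j$. Hence $0\le p\le1$ and
$$j^p\le\Lambda(j)=j^{p+o(1)}.\tag{4}$$
Also $\Delta_R(\gamma,m)\in[0,\infty]$, and it vanishes exactly when $2\gamma m\ge\Lambda(m)$.

The following comparison with $\ell_1$ is in the spirit of [3].

**Proposition III.1.** *Let $(A,R)$ have the $(K,\gamma,\delta)$-weak null space property. Suppose that either*

1. *$\delta<\Delta_R(\gamma,m)$, or*
2. *$p=1$, $\gamma<1$ and $\delta=0$.*

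*Then every $K$-sparse $\mathbf x$ is the unique $\ell_1$ minimizer in $G_{A\mathbf x}$.*

*Proof:* 1) Otherwise the compact convex set of minimizers has an extreme point $\mathbf z\ne\mathbf x$. The columns on the support of $\mathbf z$ are independent, since a dependence would give a segment of minimizers through $\mathbf z$. Thus $\mathbf z$ is $m$-sparse.

Let $S$ be the support of $\mathbf x$ and $\mathbf v=\mathbf x-\mathbf z$. Then $\mathbf v_{S^c}$ is $m$-sparse, and $\|\mathbf z\|_1\le\|\mathbf x\|_1$ gives $\|\mathbf v_{S^c}\|_1\le\|\mathbf v_S\|_1$. Given $t>0$, rescale $\mathbf v$ so that $\|\mathbf v_S\|_1=mt$. By subadditivity, (1) and (2),
$$\varphi(mt)\le R(\mathbf v_S)\le\gamma\varphi(t)\sum_{i\notin S}\lceil|v_i|/t\rceil+\delta\le2\gamma m\varphi(t)+\delta.$$
Hence $\Delta_R(\gamma,m)\le\delta$, a contradiction.

2) By (4), $\Lambda(j)=j$. Choose $t$ with $\varphi(jt)\ge(j-1)\varphi(t)$. Subadditivity gives $(i-1)\varphi(t)\le\varphi(it)\le i\varphi(t)$ for integers $0\le i\le j$. By monotonicity, $|\varphi(ajt)/\varphi(t)-aj|\le2$ for $a\in[0,1]$.

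For $\mathbf v\in\ker A$ with $\|\mathbf v\|_\infty\le1$, apply (2) to $jt\mathbf v$, divide by $j\varphi(t)$, and let $j\to\infty$. We obtain $\|\mathbf v_S\|_1\le\gamma\|\mathbf v_{S^c}\|_1$. This excludes the vector $\mathbf x-\mathbf z$ found in part 1. $\square$

For the opposite direction we use a variant of the spread subspaces of [25].

**Definition III.2.** An $m\times n$ matrix $A$ is $\theta$-*spread* if $\|\mathbf v\|_1\le m^\theta\|\mathbf v_{T^c}\|_1$ whenever $\mathbf v\in\ker A$ and $|T|\le m^{1-\theta}$.

**Proposition III.2.** *Let $A$ be $\theta$-spread, with $0<\theta\le1/2$, and let $K\le m^\theta$. For $\mathbf v\in\ker A$ and $|S|\le K$,*
$$R(\mathbf v_{S^c})\ge\tfrac12m^{1-2\theta}\varphi(\|\mathbf v\|_1/m).\tag{5}$$
*If $\delta\ge\Delta_R(\gamma,m)$, then $(A,R)$ has the $(K,4m^{3\theta}\gamma,m^\theta\delta)$-weak null space property.*

*Proof:* We may assume that $\mathbf v\ne0$ and that $S$ indexes its $K$ largest entries in modulus. Let $T\supseteq S$ index the $\lfloor m^{1-\theta}\rfloor$ largest, and put $t=\|\mathbf v\|_1/m$. Entries outside $T$ have modulus at most $m^\theta t$. By (1),
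$$R(\mathbf v_{S^c})\ge\frac{\|\mathbf v_{T^c}\|_1}{2m^\theta t}\varphi(m^\theta t)\ge\tfrac12m^{1-2\theta}\varphi(t).$$
The last assertion follows from $R(\mathbf v_S)\le K\varphi(mt)\le m^\theta(2\gamma m\varphi(t)+\delta)$. $\square$

**Remark III.1.** Every pair $(\gamma,\delta)$ satisfies the hypothesis of Proposition III.1(1) or that of Proposition III.2. To locate the threshold, it therefore suffices to construct spread matrices that are hard to decode, with $\theta$ arbitrarily small.

## IV. Consequences for CG priors

A CG prior with independent coordinates of common bounded density $p_C$ induces the increasing function $\varphi(t)=\log(p_C(0)/p_C(t))$. Its regularizer is admissible whenever it is subadditive. This includes the CL priors, which are scale mixtures of Laplace distributions [1, Proposition IV.2].

Every index in $(0,1]$ occurs among CL priors. Indeed, $e^{-t^p}$ is completely monotone for $0<p\le1$, so by Bernstein's theorem it is a mixture of exponentials, and $\varphi(t)=t^p$ has index $p$.

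The convergence theorem for G-IRLS [1, Theorem V.1] assumes that a function $h_\epsilon$ is strictly convex, where $\epsilon>0$. Differentiating its definition in [1] gives
$$h_\epsilon'(x)=\frac{x\,\varphi(\sqrt{x^2+\epsilon^2})}{x^2+\epsilon^2}.$$

**Proposition IV.1.** *An admissible regularizer has index $1$ if $h_\epsilon$ is convex for some $\epsilon>0$, or if $\varphi(t)/t$ is bounded.*

*Proof:* In the first case, $s=\sqrt{x^2+\epsilon^2}$ satisfies $\varphi(s)/s\ge h_\epsilon'(x)\ge h_\epsilon'(1)>0$ for $x\ge1$. Thus $\Lambda(j)\ge\varphi(j)/\varphi(1)$ grows linearly. In the second case, $\Lambda(j)\ge\varphi(1)/\varphi(1/j)$ grows linearly. Now apply (4). $\square$

**Remark IV.1.** The second case includes $\varphi(t)=t/(1+t)$, which is used in the experiments of [1]. In both cases, a matrix satisfying (2) with $\gamma<1$ and $\delta=0$ is already decoded by basis pursuit. Without slack, an admissible regularizer can extend this guarantee to new matrices only if $p<1$.

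## V. Sensing matrices from injective circuits

We first write a circuit as a linear system with exponentially many unknowns that is stably injective on sparse vectors. We then shrink the system repeatedly while keeping this property.

### A. Stable systems

For a map $F:\Sigma\to\Sigma'$ between finite sets and $v\in\mathbb R^\Sigma$, define $(Fv)(z')=\sum_{F(z)=z'}v(z)$. This operation increases neither the $\ell_1$ norm nor the size of the support.

**Definition V.1.** A *system* consists of finitely many *blocks* $b$, each with a finite alphabet $\Sigma_b$, and finitely many *arrows* $(b,b',F)$ with $F:\Sigma_b\to\Sigma_{b'}$. Each block is *visible* or *hidden*. The *size* is the number of blocks plus the number of arrows. A labeling $z_b\in\Sigma_b$ is *consistent* if $F(z_b)=z_{b'}$ for every arrow.

For $v=(v_b)$ with $v_b\in\mathbb R^{\Sigma_b}$, put
$$\rho(v)=\max\Big\{\max_{(b,b',F)}\|Fv_b-v_{b'}\|_1,\ \max_{b\text{ visible}}\|v_b\|_1\Big\}.$$
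The system is $(s,\Gamma)$-*stable*, where $\Gamma\ge1$, if $\max_b\|v_b\|_1\le\Gamma\rho(v)$ whenever every $v_b$ is $s$-sparse.

A *gate* on $\mathbb F_q^L$ is a map that reads and rewrites at most three specified coordinates and leaves the rest unchanged. A system has *width* $L$ if all its alphabets are $\mathbb F_q^L$ and all its arrows are gates.

**Lemma V.1.** *Let the alphabets of an $(s,\Gamma)$-stable system be subsets of $\mathbb F_q^L$, and let $r_b:\mathbb F_q^L\to\Sigma_b$ fix $\Sigma_b$ pointwise. Suppose that each $r_b$, and $Fr_b$ for each arrow $(b,b',F)$, is a composition of at most $\omega$ gates. Then the system extends to an $(s,4\omega\Gamma)$-stable system of width $L$, at most $2\omega$ times as large, with the same visible blocks. Consistent labelings extend to the new system.*

*Proof:* Enlarge each alphabet to $\mathbb F_q^L$, add the loop $r_b$ at $b$, and replace each $F$ by $Fr_b$. Subdivide all arrows into gates, using hidden blocks. Labelings extend by evaluating the gates.

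Given a blockwise $s$-sparse $v$ on the new system, let $\rho=\rho(v)$ and $u_b=r_bv_b$. The triangle inequality along the subdivided arrows gives $\|u_b-v_b\|_1\le\omega\rho$ and $\|Fu_b-u_{b'}\|_1\le2\omega\rho$. On visible blocks, $\|u_b\|_1\le\rho$. Hence $\|u_b\|_1\le2\omega\Gamma\rho$ for all $b$. Passing to $v_b$, and then to the inserted blocks, adds at most $2\omega\rho$. $\square$

### B. Cube codes

Fix $k\ge4$ and a set $\mathcal A$ of $D$ *seeds*. A *face* is a word $Q\in(\mathcal A\cup\{*\})^k$. It is *small* if it has at most three stars. Faces with no star, one star and two stars are *points*, *lines* and *planes*. A *subface* is obtained by replacing some stars with seeds.

**Definition V.2.** Let $d\ge1$ and suppose that $M:=(k(d+1))^{3k}\le D$. A *cube code* with parameters $(k,d,D,s_0)$ assigns a finite alphabet $\Sigma_Q$ to each face and a projection $\pi_{Q'}:\Sigma_Q\to\Sigma_{Q'}$ to each subface $Q'$ of $Q$. A composition of projections equals the direct projection. The alphabet $\Sigma$ of the all-star face is the *top alphabet*. We require:

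- **(C1)** If $U\subseteq\Sigma_Q$, $|U|\le s_0$, and $Q'$ replaces a given star of $Q$ by a uniform seed, then $\mathbb E|\pi_{Q'}U|\ge(1-1/M)|U|$.
- **(C2)** Let $B_1,\dots,B_k\subseteq\mathcal A$ have at least $d$ elements each. Every labeling of the small faces in $\prod_i(B_i\cup\{*\})$ that respects projections is induced by exactly one $g\in\Sigma$.

For a vector $v$ and a map $\pi$, let $\operatorname{col}(v,\pi)$ be the $\ell_1$ mass left after deleting an entry of largest modulus from each fiber of $\pi$. Then
$$\operatorname{col}(v,\pi)=\int_0^\infty\big(|\{|v|>t\}|-|\pi\{|v|>t\}|\big)\,dt,\qquad \|\pi v\|_1\ge\|v\|_1-2\operatorname{col}(v,\pi).$$
Suppose that $v$ is $s_0$-sparse and that $\pi$ replaces $j$ given stars by independent uniform seeds. Iterating (C1) gives
$$\mathbb E\operatorname{col}(v,\pi)\le\frac jM\|v\|_1,\qquad \mathbb E\|\pi v\|_1\ge\frac12\|v\|_1.\tag{6}$$

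The next lemma says that sparse vectors on small faces that nearly agree come, up to a small error, from one sparse vector on the top alphabet. It is proved in the Appendix.

**Lemma V.2.** *Let $1\le s\le s_0/4$ be an integer. Suppose that $u_Q\in\mathbb R^{\Sigma_Q}$ is $s$-sparse for each small face $Q$, and that $\|\pi_{Q'}u_Q-u_{Q'}\|_1\le\rho$ for each subface $Q'$ of $Q$. Then some $3s$-sparse $\mu\in\mathbb R^\Sigma$ satisfies $\|u_Q-\pi_Q\mu\|_1\le D^{k+2}\rho$ for every small $Q$.*

Suppose that each alphabet of a system is the top alphabet of a cube code, with common seeds and parameters. An arrow $F$ *descends* if there is $I\subseteq[k]$, $|I|\le3$, such that each face $Q$ with star set $I$ has a map $F_Q$ satisfying $\pi_QF=F_Q\pi_Q$.

If all arrows descend, the *sketch* of the system has a block $(b,Q)$ for every block $b$ and small face $Q$. This block is visible exactly when $b$ is. The arrows are the projections to proper subfaces and the maps $F_Q$. Consistent labelings project to consistent labelings, and the size grows by a factor of at most $8k^3D^k\le D^{k+1}$.

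**Lemma V.3.** *If $6s\le s_0$, the sketch of a $(3s,\Gamma)$-stable system is $(s,7D^{k+2}\Gamma)$-stable.*

*Proof:* Let $u$ be blockwise $s$-sparse on the sketch, and let $\rho=\rho(u)$. Lemma V.2 gives a $3s$-sparse $\mu_b$ for each original block. For an arrow $(b,b',F)$ and each face to which it descends,
$$\|\pi_Q(F\mu_b-\mu_{b'})\|_1\le(1+2D^{k+2})\rho.$$
The vector $F\mu_b-\mu_{b'}$ is $6s$-sparse, so (6) bounds its norm by $6D^{k+2}\rho$. The same bound holds for $\mu_b$ when $b$ is visible. Stability gives $\|\mu_b\|_1\le6D^{k+2}\Gamma\rho$ for all $b$. Finally, $\|u_{b,Q}\|_1\le\|\mu_b\|_1+D^{k+2}\rho$. $\square$

We verify (C1) with a form of the Kalev–Ta-Shma theorem [20]. The Appendix gives a short proof by their method.

**Lemma V.4.** *Let $d,\ell\ge1$ and $H\ge2$ be integers, and let $\mathbb F$ be a finite field of characteristic at least $\max(d,H)$. Let $U$ be a set of polynomials of degree less than $d$, with $d\ell H|U|<H^\ell$. For $\alpha$ uniform in $\mathcal A\subseteq\mathbb F$,*
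$$\mathbb E\,|U\bmod(X-\alpha)^\ell|\ge(1-d\ell H/|\mathcal A|)\,|U|.$$
*The coefficients of the polynomials may lie in any finite-dimensional vector space over $\mathbb F$.*

### C. The construction

Besides its main output, our circuit computes a short *tag*. The tag is needed only for the average-case bound.

**Theorem V.1.** *Fix $0<\theta\le1/2$ and let $N$ be sufficiently large. Suppose that a Boolean circuit with fan-in two and at most $N$ wires computes a map $f(w)$ and a tag $\tau(w)\in\{0,\dots,N-1\}$. In deterministic time polynomial in $N$, one can construct a matrix $A\in\{0,\pm1\}^{m\times n}$ of full row rank and an integer $K$, with $N\le K\le m^\theta$ and $m\le n^\theta$. Each input $w$ has an associated $\mathbf x(w)\in\{0,1\}^n$ with $K$ ones, and the following hold.*

1. *If $f$ is injective, then $A$ is $\theta$-spread.*
2. *The maps $w\mapsto\mathbf x(w)$, $\mathbf x(w)\mapsto w$ and $f(w)\mapsto A\mathbf x(w)$ are computable in polynomial time.*
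3. *In fixed disjoint positions, $\mathbf x(w)$ contains $KN/(N+1)$ copies of the unit vector in $\mathbb R^N$ indexed by $\tau(w)$.*

*Proof:* Let $C$ be a large integer, to be chosen in terms of $\theta$. Put $s_0=N^C$ and $\ell=\lceil(C+2)\log_2N\rceil$, and take a prime $q\in[N^4,2N^4]$. Asymptotic statements refer to $N\to\infty$ with $C$ fixed. Constants in $O(\cdot)$ are absolute, while those in $O_C(\cdot)$ may depend on $C$. Gates are stored as tables with at most $q^3$ entries. Injectivity of $f$ is used only for stability.

Each system below has a consistent labeling for every $w$, and one designated coordinate of one block holds $\tau(w)$.

*Step 1: the initial system.* Add wires that assemble the bits of the tag into one element of $\mathbb F_q$. Pad with constant wires until the number of wires is a fourth power $L\le3N$. Take a hidden block $b$ and a visible block $o$, both with alphabet $\mathbb F_q^L$.

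For every input wire, put a loop at $b$ that replaces a value outside $\{0,1\}$ by zero. For every other wire, put a loop that recomputes it from its predecessors, extending Boolean operations arbitrarily to $\mathbb F_q$. The images of these gates intersect exactly in the correct computations. Add an arrow $F$ from $b$ to $o$ that zeroes all wires except the outputs of $f$.

The mass of $v_b$ outside the image of any one loop is at most $\rho(v)$. Its mass outside the correct computations is therefore at most $L\rho(v)$. On correct computations $F$ is injective, and $\|Fv_b\|_1\le2\rho(v)$. Hence $\|v_b\|_1\le(2L+2)\rho(v)$. Lemma V.1 now gives a system of width $L$ and size $N^{O(1)}$ that is $(\lfloor s_0/2\rfloor,N^{O(1)})$-stable.

*Step 2: reduction to polylogarithmic width.* Suppose that the width is $L=d^4>\ell^{12}$. Add an identity loop at the designated block, regarded as a gate on the designated coordinate. Then replace each arrow $(b,b',F)$ by a new hidden block with two outgoing arrows, the identity to $b$ and $F$ to $b'$. This multiplies $\Gamma$ by at most three.

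Index the coordinates by $\{0,\dots,d-1\}^4$. For each new block, cut every axis into at most seven intervals so that the coordinates of its gate become singleton boxes. For an old block, use a single box. A label is then a tuple of polynomials $g_\beta(X_1,\dots,X_4)$, one for each box $\beta$. The coefficients of $g_\beta$ are the entries in that box, translated to the origin.

We take $k=4$, $M=(4d+4)^{12}$ and $D=2d\ell M$ seeds in $\mathbb F_q$. This is possible because $D=O(N^{13/4}\ell)$. Replacing the $i$th star by $\alpha$ reduces every $g_\beta$ modulo $(X_i-\alpha)^\ell$. The alphabet of a face is the image of the top alphabet. Lemma V.4 with $H=2$ gives (C1), since $2d\ell s_0<2^\ell$.

For (C2), consider one box. Since $|B_i|\ge d$, the polynomials in $X_i$ of the permitted degree embed as a subspace
$$V_i\subseteq W_i:=\bigoplus_{\alpha\in B_i}\mathbb F_q[X_i]/(X_i-\alpha)^\ell.$$
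The point labels form a tensor in $\bigotimes_iW_i$. Agreement with the lines in direction $i$ places this tensor in the product whose $i$th factor is $V_i$. These four products intersect in $\bigotimes_iV_i$, so the point labels come from a unique polynomial. By the same embeddings, the label of a face is determined by its point labels. This proves (C2).

All arrows descend, with $I=\emptyset$. The identity arrow is $(g_\beta)\mapsto\sum_\beta X^{o_\beta}g_\beta$, where $o_\beta$ is the least corner of $\beta$, and this map respects reduction. The other arrow first rewrites at most three constant polynomials, which reduction leaves unchanged. For the same reason, the tag remains a coordinate in the sketch.

A small face label has at most $7^4d^3\ell$ coordinates. Every arrow of the sketch is linear, or is a gate followed by a linear map. Let $L'$ be the least fourth power that is at least $2\cdot7^4d^3\ell$. Using half the coordinates as workspace, each arrow can be computed by $O(L'^2)$ gates. Lemma V.1 applies, with $r_b$ zeroing the unused coordinates, and the new width satisfies
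$$L'=O(L^{5/6})\le L^{7/8}.$$

One round multiplies the size and $\Gamma$ by $L^{O(1)}$ and replaces $s$ by $\lfloor s/3\rfloor$. After $O(\log\log N)$ rounds the width is at most $\ell^{12}$. The product of the widths encountered is at most $(3N)^8$. Thus the size and $\Gamma$ remain $N^{O(1)}$, with an exponent independent of $C$.

*Step 3: reduction to alphabets of size close to $s_0$.* We now use a cube code with $d=1$ and
$$k=\lceil(\log_2N)^{1/3}\rceil,\qquad M=(2k)^{3k},\qquad H=2^{\lceil\sqrt{\log_2N}\rceil}.$$
Let $\ell'$ be least with $H^{\ell'-2}\ge s_0$, and put $d'=\ell'+\ell^{12}\lceil\log_2q\rceil$. Take a prime $D\in[d'\ell'HM,\,2d'\ell'HM]$ and let $\mathcal A=\mathbb F_D$. Let $Y$ be the space of polynomials over $\mathbb F_D$ of degree less than $\ell'$. Then $D=H^{1+o(1)}$, and
$$D^{k+2}=N^{o(1)},\qquad N^C\le|Y|=N^{C+o(1)},\qquad d'\ell'Hs_0<H^{\ell'}.\tag{7}$$
By grouping its coefficients, we can store an element of $Y$ in $O_C(1)$ symbols of $\mathbb F_q$.

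Given a system of width $L\le\ell^{12}$, append to each label a register $\zeta\in Y$ that all arrows leave unchanged. The labeling for $w$ uses $\zeta=0$. This multiplies $\Gamma$ by at most the size of the system. Indeed, we may apply stability to each slice $v^\zeta$ and use $\sum_\zeta\rho(v^\zeta)\le\text{size}\cdot\rho(v)$.

Split the $L$ original coordinates into $k$ possibly empty chunks $a_1,\dots,a_k$, each of length at most $\lceil L/k\rceil$. Let $\tilde a_i\in\mathbb F_D[X]$ have as coefficients the binary digits of the symbols in $a_i$. The label of a face consists of its starred chunks and a register. Replacing the $i$th star by $\alpha$ deletes $a_i$ and adds to the register
$$h_\alpha(a_i)=X^{\ell'}\tilde a_i\bmod(X-\alpha)^{\ell'}.$$

To check (C1), partition $U$ according to the other chunks. The map $(a_i,\zeta)\mapsto\zeta+X^{\ell'}\tilde a_i$ is an injection into the polynomials of degree less than $d'$, and the new register is the remainder of this polynomial. Lemma V.4 applies to each part by (7).

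To check (C2), note that two parallel lines differing in one seed lie in a common plane. Hence all lines in direction $i$ carry the same chunk $a_i$. The quantity $\zeta-\sum_ih_{\alpha_i}(a_i)$, evaluated at a point $(\alpha_i)_i$, is constant along lines and therefore constant on the grid. It and the chunks form the unique top label that induces the labeling.

Each gate descends, with $I$ the set of chunks that it touches. The tag remains a coordinate of a line label. Moreover, $h_\alpha(a_i)$ is a sum of terms that each depend on one symbol. Thus each arrow of the sketch is a composition of $O_C(L^2)$ gates in width $6L/k+O_C(1)$. Lemma V.1 applies, with $r_b$ resetting unused coordinates and invalid register symbols.

After 36 rounds the width is at most $(6/k)^{36}\ell^{12}+O_C(1)=O_C(1)\le k$. Perform one more round, omitting Lemma V.1. Every alphabet now has at most $q^3|Y|$ elements. Each of these 37 rounds multiplies the size by $N^{o(1)}$ and $\Gamma$ by $N^{O(1)}$. The final sparsity level is at least $N^{C-1}$.

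*Step 4: the matrix.* Suppose that there are $K_0$ blocks. Add $NK_0$ hidden blocks with alphabet $\mathbb F_q$, each receiving an arrow that reads the tag from the designated block. This increases $\Gamma$ by at most one. The number of blocks is now $K=(N+1)K_0$.

Let $A_1$ map $v$ to the list of all $Fv_b-v_{b'}$ and all visible $v_b$. Its entries lie in $\{0,\pm1\}$. If $A_1v=0$ and $|T|\le N^{C-1}$, then $\rho(v_T)=\rho(v_{T^c})\le2\|v_{T^c}\|_1$. Stability gives
$$\|v_T\|_1\le2K\Gamma\|v_{T^c}\|_1.\tag{8}$$

We add a second matrix to make $m$ much smaller than $n$. The columns of $A_2$ are indexed by the polynomials over $\mathbb F_D$ of degree less than $C\ell'\le d'$. It maps $v$ to its images under reduction modulo $(X-\alpha)^{\ell'}$, for all $\alpha\in\mathbb F_D$. Thus it has $D|Y|$ rows and $|Y|^C\ge N^{C^2}$ columns. By Lemma V.4, the second inequality in (6) holds for these reductions. Hence vectors in $\ker A_2$ satisfy $\|v_T\|_1\le2\|v_{T^c}\|_1$ for $|T|\le N^{C-1}$. In particular, $A_2$ has rank at least $N^{C-1}$.

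Let $A$ consist of a maximal independent set of rows of $A_1\oplus A_2$. For an absolute constant $c$,
$$K,\Gamma\le N^c,\qquad N^{C-1}\le m\le N^{C+c},\qquad n\ge N^{C^2},$$
and (8) holds on $\ker A$. Choose $C$ so large that
$$(1-\theta)(C+c)\le C-1,\qquad 2c+1\le\theta(C-1),\qquad C+c\le\theta C^2.$$
The size bounds and part 1 follow.

Let $\mathbf x(w)$ be the indicator of the labeling for $w$, extended by zero on the columns of $A_2$. Part 3 is immediate. At every stage the new labeling is computed from the old one in polynomial time. The old one is recovered by restriction, by solving linear equations in Step 2, or by reading chunks in Step 3. The new visible labels depend only on the old visible labels, and hence only on $f(w)$. Since $A\mathbf x(w)$ vanishes outside the rows of visible blocks, part 2 follows. $\square$

## VI. Limits of efficient recovery

**Theorem VI.1.** *Fix $0<\eta<1$, and let $f_\lambda$ be injective polynomial-time maps. There is an explicit family with entries in $\{0,\pm1\}$, $K\le m^\eta$ and $m\le n^\eta$ for which the following hold.*

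1. *For every admissible $R$, $\gamma>0$ and $\delta\ge\Delta_R(\gamma,m)$, the pair $(A,R)$ has the $(K,m^\eta\gamma,m^\eta\delta)$-weak null space property. For each fixed $R$ of index $p$, it also has the $(K,m^{p-1+\eta},0)$ property.*
2. *Suppose that a polynomial-time decoder returns $\hat{\mathbf c}$ with $\|\hat{\mathbf c}-\mathbf x\|_\infty<1/2$ for every $K$-sparse $\mathbf x\in\{0,1\}^n$. Then $f_\lambda$ can be inverted in polynomial time. For a fixed admissible $R$ with $p<1-\eta$, it suffices instead that $\hat{\mathbf c}\in G_{\mathbf y}$ and $R(\hat{\mathbf c})\le m^{1-p-\eta}R(\mathbf x)$. Both statements also hold with polynomial-size circuits in place of polynomial-time algorithms.*
3. *If $f_\lambda$ is one-way, there is a polynomial-time samplable distribution on binary vectors with $K$ ones such that every randomized polynomial-time decoder satisfies*
$$\mathbb E\|\hat{\mathbf c}-\mathbf x\|_2^2\ge(1-o(1))\,\mathbb E\|\mathbf x\|_2^2.$$

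*Proof:* Apply Theorem V.1, with $\theta=\eta/4$ and $N\ge2\lambda$ polynomial in $\lambda$, to the injective map $(w,r)\mapsto(f_\lambda(w),r)$ and the tag (3).

Part 1) The first assertion is Proposition III.2, since $4m^{3\theta}\le m^\eta$ for large $m$. For the second, apply that proposition with $\gamma=\Lambda(m)/(2m)$ and $\delta=0$, and use (4).

Part 2) Given $f_\lambda(w)$, take $r=0$ and compute $A\mathbf x(w,0)$. Decode, round to the nearest binary vector, and read off $w$.

For the second condition, suppose that $\hat{\mathbf c}\in G_{\mathbf y}$ and $\|\hat{\mathbf c}-\mathbf x\|_1\ge1/2$. By (5),
$$R(\hat{\mathbf c})+R(\mathbf x)\ge R(\hat{\mathbf c}-\mathbf x)\ge\frac{m^{1-2\theta}\varphi(1)}{4\Lambda(m)}\ge\frac{m^{1-3\theta}}{4\Lambda(m)}R(\mathbf x).$$
By (4), this contradicts the assumed bound on $R(\hat{\mathbf c})$ for large $m$. Thus rounding succeeds again.

Part 3) Take $\mathbf x=\mathbf x(w,r)$ with $w$ and $r$ uniform. Clipping the entries of $\hat{\mathbf c}$ to $[0,1]$ does not increase its error. Let $B\le2\lambda$ be the number of strings of the tag's length, so $B\ge\lambda$. For such a string $a$, let $E(a)$ be the squared distance from $\hat{\mathbf c}$ to the unit vector indexed by $a$, restricted to the $B$ relevant coordinates and averaged over the copies in Theorem V.1(3). Then $0\le E(a)\le B$.

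Given $(f_\lambda(w),r,a)$, an algorithm can compute $\mathbf y$, run the decoder, and accept with probability $E(a)/B$, up to negligible error. By the Goldreich–Levin theorem, the mean of $E(a)$ changes negligibly when the true tag is replaced by an independent uniform one. In the latter case the mean is at least $1-1/B$, the total variance of a uniformly chosen unit coordinate vector. There are $(1-o(1))K$ copies and $\|\mathbf x\|_2^2=K$, which proves the bound. $\square$

We can now state the threshold for zero slack and show that its complexity assumption is necessary.

**Corollary VI.1.** *Let $R$ be admissible with index $p<1$. Consider explicit families with the $(K,m^{-a},0)$-weak null space property.*

1. *If $a>1-p$, basis pursuit is an exact decoder for every such family.*
2. *If $0<a<1-p$, every such family has an exact polynomial-time decoder if and only if $\mathsf P=\mathsf{UP}$. The same equivalence holds with any fixed $\gamma\in(0,1)$ in place of $m^{-a}$.*

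*Proof:* 1) For large $m$ we have $2m^{1-a}<m^p\le\Lambda(m)$. Thus $\Delta_R(m^{-a},m)>0$, and Proposition III.1 applies.

2) Suppose that every such family has a decoder. We use the standard connection between $\mathsf{UP}$ and injective functions [26]. Take a $\mathsf{UP}$ verifier whose witnesses $z$ for an input $u$ are padded uniquely to a fixed polynomial length. Define
$$f(u,z)=\begin{cases}(1,u,0\cdots0)&\text{if the verifier accepts,}\\(0,u,z)&\text{otherwise,}\end{cases}$$
and use the identity at the remaining input lengths. This map is injective. Theorem VI.1, with $\eta<1-p-a$, shows that it can be inverted in polynomial time. To decide whether $u$ is in the language, run the inverter on $(1,u,0\cdots0)$ for its allotted time and verify the result. For fixed $\gamma$, take any $\eta<1-p$.

Conversely, suppose that $\mathsf P=\mathsf{UP}$. With $\gamma<1$ and $\delta=0$, property (2) excludes nonzero $2K$-sparse kernel vectors, as one sees by choosing the $K$ largest entries for $S$. Hence $G_{\mathbf y}$ contains at most one $K$-sparse vector. The assertion that this vector exists and has a nonzero $i$th entry has at most one witness, namely its support, which can be checked by linear algebra. We can therefore find the support in polynomial time and solve for the entries. $\square$

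**Remark VI.1.** Unless $\mathsf P=\mathsf{UP}$, no polynomial-time version of G-IRLS can guarantee recovery from (2) alone, with fixed $\gamma\in(0,1)$ and $\delta=0$, for an admissible regularizer of index $p<1$. If $\mathsf{UP}\not\subseteq\mathsf{P/poly}$, the same holds for trained decoders that can be evaluated by polynomial-size Boolean circuits, however long the training takes.

**Remark VI.2.** For a concrete family, let $f(a,b)=(1,ab)$ when $a\le b$ are primes, and $f(a,b)=(0,a,b)$ otherwise. This map is injective and computable in polynomial time [27]. The resulting matrices satisfy Theorem VI.1(1) unconditionally, and decoding them factors products of two primes.

**Remark VI.3.** If a single decoder must handle every matrix with the $(K,m^{-a},0)$ property, where $0<a<1-p$, then polynomial running time would imply $\mathsf{NP}=\mathsf{RP}$. Indeed, the map in the last proof, for a fixed formula $u$, is injective whenever $u$ has at most one satisfying assignment. Theorem V.1 would then solve satisfiability under this promise, which gives $\mathsf{NP}=\mathsf{RP}$ by [28].

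## VII. Discussion

For admissible regularizers, the function $\Delta_R$ separates two regimes. When $\delta<\Delta_R(\gamma,m)$, the weak null space property implies recovery by basis pursuit. When this inequality fails and both constants are enlarged by $m^\eta$, the property holds for explicit matrices whose decoding inverts any prescribed injective polynomial-time function. Unless $\mathsf P=\mathsf{UP}$, an efficient recovery theory that goes substantially beyond basis pursuit must therefore assume more about the matrix or the signal.

The construction is asymptotic, and its running time is a polynomial of large degree. It does not describe Gaussian or tomographic matrices, and the hard signals do not have independent coordinates. The following questions remain.

1. Can the factor $m^\eta$ be replaced by a power of $\log m$ or by a constant? In particular, what happens at $a=1-p$?
2. What is the threshold when $K$ is a prescribed fixed power of $m$, or proportional to $m$?
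3. Does a lower bound like Theorem VI.1(3) hold for signals drawn independently, coordinate by coordinate, from the CG prior that defines $R$?
4. What replaces $\Delta_R$ when different coordinates have different priors?

## References

[1] R. G. Raj, R. O'Dowd, O. T. Huber and H. N. Mhaskar, "Aspects of a generalized theory of sparsity based inference in linear inverse problems," arXiv:2503.00178, 2025.

[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Springer, 2013.

[3] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, 2007.

[4] R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," *Inverse Problems*, vol. 24, 2008.

[5] I. Daubechies, R. DeVore, M. Fornasier and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery," *Commun. Pure Appl. Math.*, vol. 63, 2010.

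[6] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[7] D. Ge, X. Jiang and Y. Ye, "A note on the complexity of $L_p$ minimization," *Math. Program.*, vol. 129, 2011.

[8] Y. Chen, Y. Ye and M. Wang, "Approximation hardness for a class of sparse optimization problems," *J. Mach. Learn. Res.*, vol. 20, 2019.

[9] V. Bhattiprolu, V. Guruswami, E. Lee and X. Ren, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices," arXiv:2410.02636.

[10] S. Kudria and J. Luo, "Hardness of unique shortest vectors and bounded distance decoding," arXiv:2611.09497, 2026.

[11] J. Bruck and M. Naor, "The hardness of decoding linear codes with preprocessing," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[12] Y. Zhang, M. J. Wainwright and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," in *Proc. COLT*, 2014.

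[13] A. Gupte, N. Vafa and V. Vaikuntanathan, "Sparse linear regression and lattice problems," in *Proc. TCC*, 2024.

[14] H. Lin, V. Mirrokni and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[15] S. Arora, L. Babai, J. Stern and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," in *Proc. FOCS*, 1993.

[16] S. Gao, "Mathematics and efficiency of Song's CVP hardness reduction," arXiv:2610.39211, 2026.

[17] S. Arora and S. Safra, "Probabilistic checking of proofs: A new characterization of NP," *J. ACM*, vol. 45, 1998.

[18] E. Ben-Sasson and M. Sudan, "Robust locally testable codes and products of codes," *Random Struct. Algorithms*, vol. 28, 2006.

[19] R. Gotlib and T. Kaufman, "List agreement expansion from coboundary expansion," in *Proc. ITCS*, 2023.

[20] I. Kalev and A. Ta-Shma, "Unbalanced expanders from multiplicity codes," in *Proc. APPROX/RANDOM*, 2022.

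[21] V. Guruswami, C. Umans and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, 2009.

[22] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton*, 2008.

[23] O. Goldreich and L. A. Levin, "A hard-core predicate for all one-way functions," in *Proc. STOC*, 1989.

[24] O. Goldreich, *Foundations of Cryptography: Basic Tools*. Cambridge Univ. Press, 2001.

[25] V. Guruswami, J. R. Lee and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," *Combinatorica*, vol. 30, 2010.

[26] J. Grollmann and A. L. Selman, "Complexity measures for public-key cryptosystems," *SIAM J. Comput.*, vol. 17, 1988.

[27] M. Agrawal, N. Kayal and N. Saxena, "PRIMES is in P," *Ann. of Math.*, vol. 160, 2004.

[28] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theor. Comput. Sci.*, vol. 47, 1986.

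## Appendix

### A. Proof of Lemma V.2

For a point $P$ and $I\subseteq[k]$, let $P^I$ be the face obtained by starring the coordinates in $I$. Throughout, $|I|\le3$; there are at most $k^3$ such sets. Choose $P$ and $I$ independently and uniformly, and write $Q=P^I$. For a family $v=(v_Q)$, define
$$|v|=\mathbb E\|v_Q\|_1,\qquad \partial v=\mathbb E\sum_{J\subsetneq I}\|\pi_{P^J}v_{P^I}-v_{P^J}\|_1.$$

*1) Choice of $\mu$.* Start with $\mathcal L=\emptyset$. As long as possible, add a new $g\in\Sigma$ for which
$$\Pr[\pi_Qg\in\operatorname{supp}u_Q\cup\pi_Q\mathcal L]\ge1/2.$$
Each addition increases the expected size of this union by at most $1/2$. While $|\mathcal L|\le s_0$, condition (C1) therefore gives
$$(1-k/M)|\mathcal L|\le s+|\mathcal L|/2.$$
Since $k/M<1/6$, the process stops with $|\mathcal L|<3s$.

Choose $\mu$ supported on $\mathcal L$ to minimize $|v|$, where $v_Q=u_Q-\pi_Q\mu$. Each $v_Q$ is $4s$-sparse, and $\partial v=\partial u\le7\rho$. Moreover,
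$$\Pr[\sigma v_Q(\pi_Qg)>0]\le1/2\qquad\text{for all }g\in\Sigma,\ \sigma=\pm1.\tag{9}$$
Indeed, a label $g$ violating (9) belongs to $\mathcal L$, and a small change of $\mu(g)$ with sign $\sigma$ would decrease $|v|$.

We will show that $|v|\le M\partial v$. Each small face has probability at least $k^{-3}D^{-k}$, so this gives $\|v_Q\|_1\le7k^3MD^k\rho\le D^{k+2}\rho$, as required. Suppose instead that $|v|>M\partial v$.

*2) Passage to sets.* For real $t\ne0$, let $\chi^t_Q$ be the indicator of $\{z:v_Q(z)/t>1\}$. Then $\int|\chi^t|\,dt=|v|$.

Consider a fiber of a projection. Let its entries be $a_1,a_2,\dots$, with $a_1$ of largest modulus, and let $b$ be the corresponding entry on the subface. For an empty fiber, take $a_1=0$. The integrated discrepancy between the indicators on this fiber is at most
$$|a_1-b|+\sum_{j\ge2}|a_j|\le\Big|\sum_ja_j-b\Big|+2\sum_{j\ge2}|a_j|.$$
Each $I$ has at most seven proper subsets, so (6) gives
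$$\int\partial\chi^t\,dt\le\partial v+42|v|/M<43|v|/M.$$
Fix $t$ such that $\chi=\chi^t$ satisfies $\partial\chi<43|\chi|/M$, and let $U_Q$ be the support of $\chi_Q$. Put
$$\Omega_I=\{(P,z):z\in U_{P^I}\},\qquad E=\sum_{P,I}\sum_{J\subsetneq I}\|\pi_{P^J}\chi_{P^I}-\chi_{P^J}\|_1.$$
Then $E<(43/M)\sum_I|\Omega_I|$ and $|\Omega_I|\le|\Omega_\emptyset|+E$.

*3) Unique local extensions.* A *germ* is a point $P$ together with labels $z_I\in U_{P^I}$ that respect projections, such that each $z_I$ is the only element of $U_{P^I}$ projecting to $z_\emptyset$. A germ is determined by $P$ and any one of its labels. The set $\mathcal G$ of germs therefore embeds in every $\Omega_I$.

Suppose that $(P,z)\in\Omega_\emptyset$ does not extend to a germ. Either some $U_{P^I}$ does not contain exactly one preimage of $z$, or the unique preimages satisfy $\pi_{P^J}z_I\ne z_J$ for some $J\subsetneq I$. In the latter case $\pi_{P^J}z_I\notin U_{P^J}$. Each case contributes at least one to $E$, at an entry that determines $(P,z)$.

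Hence $|\Omega_\emptyset|\le|\mathcal G|+E$, and $|\Omega_I|\le|\mathcal G|+2E$ for every $I$. Since $86k^3/M\le1/2$, we obtain
$$E<86k^3|\mathcal G|/M.$$
In particular, $\mathcal G$ is nonempty.

*4) Moves.* The move $(i,\alpha)$ changes the $i$th seed of $P$ to $\alpha$, giving a point $P'$, and passes to the germ at $P'$ with the same line label $z_{\{i\}}$. It fails if there is no such germ. By uniqueness of preimages, a successful move preserves $z_I$ for every $I\ni i$.

For fixed $i$, each element of $\Omega_{\{i\}}$ is the target of at most $D$ pairs consisting of a germ and a seed. Suppose that each germ is the current one with probability at most $1/|\mathcal G|$, and that $\alpha$ is an independent uniform seed. Then each target also has probability at most $1/|\mathcal G|$. Thus this bound persists after the move, and the move fails with probability at most $2E/|\mathcal G|<172k^3/M$.

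*5) A global label.* Choose a uniform germ $\xi$ and independent uniform seeds $\alpha_{i,j}$, for $i\in[k]$ and $0\le j\le d$. Consider all walks from $\xi$ that move once in each direction $i$, in any order, using one of the seeds $\alpha_{i,j}$. There are $k!(d+1)^k$ such walks. The probability that some walk fails, or that two seeds in one direction coincide, is at most
$$\frac{172k^4\,k!\,(d+1)^k}{M}+\frac{k(d+1)^2}{D}<\frac12.$$
Here we used that $k^4$ and $k!(d+1)^k$ are both at most $M^{1/3}$, that $M^{1/3}\ge4096$, and that $D\ge M$.

Suppose that neither event occurs. Exchanging consecutive moves in directions $i$ and $i'$ does not change the resulting germ, because both orders reach the same point and preserve $z_{\{i,i'\}}$. Thus each point of the grid $\prod_i\{\alpha_{i,0},\dots,\alpha_{i,d}\}$ receives a well-defined germ. If two grid points lie in a common small face with star set $I$, perform the moves outside $I$ first. The remaining moves preserve $z_I$, so the two germs agree on that face.

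By (C2), these labels are induced by some $g\in\Sigma$. Uniqueness in (C2), applied to the subgrid with $j\ge1$, shows that $g$ is determined by $\xi$ and the seeds with $j\ge1$. Fix these so that the conditional probability of success exceeds $1/2$. Then, for more than half of the points $P=(\alpha_{i,0})_i$, we have $\pi_{P^I}g\in U_{P^I}$ for all $I$. This contradicts (9), with $\sigma$ the sign of $t$. $\square$

### B. Proof of Lemma V.4

Identifying the coefficient space with an extension field of $\mathbb F$ reduces the claim to scalar coefficients. Assume that $U$ is nonempty. For a polynomial $\Psi(Y_0,\dots,Y_{\ell-1})$ with individual degrees less than $H$, write
$$\Psi[g]=\Psi(g,g',\dots,g^{(\ell-1)}).$$
This polynomial in $X$ has degree less than $d\ell H$. The identities $\Psi[g]=0$, for $g\in U$, impose fewer than $H^\ell$ linear conditions on $H^\ell$ coefficients. Choose a nonzero solution $\Psi$ of least total degree.

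The polynomial $\Psi$ is not constant. Let $Y_j$ be the last variable occurring in it, and put $\Psi_j=\partial\Psi/\partial Y_j$. Since the characteristic is at least $H$, we have $\Psi_j\ne0$. By minimality, $\Psi_j[g]\ne0$ for some $g\in U$.

Let $\alpha$ not be a root of $\Psi_j[g]$. Suppose that another $\tilde g\in U$ is congruent to $g$ modulo $(X-\alpha)^\ell$. Then $\tilde g-g$ vanishes at $\alpha$ to an order $e$ with $\ell\le e<d$. Since the characteristic is at least $d$, its $i$th derivative vanishes to order exactly $e-i$ for $i\le j$.

Expand $\Psi[\tilde g]-\Psi[g]$ in these derivatives. The term $\Psi_j[g]\,(\tilde g-g)^{(j)}$ has order exactly $e-j$ at $\alpha$. The other linear terms have larger order, and the remaining terms have order at least $2(e-j)>e-j$. This contradicts $\Psi[\tilde g]=\Psi[g]=0$.

Thus $g$ is alone in its residue class for all but at most $d\ell H$ seeds. Remove $g$ and use induction on $|U|$. $\square$
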